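# Independent Sequences and the Concave-Convex Ky Fan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

Ruiz Galán proved the Ky Fan minimax inequality for an inf-diagonally convex function on a compact space, upper semicontinuous on its first variable, assuming supinf-concavity over all sufficiently large finite sets of second arguments. We replace the finite sets by sets of any size, possibly the whole space, over which the function is bounded above, is bounded below on its second variable, and has a lower cluster point for each independent sequence. If the last condition is imposed only on sequences of width greater than $c$, the inequality holds with the optimal error $c$. The proof rests on an extension of Mertens' minimax theorem. For a bounded upper-lower semicontinuous function on a product of Polish or $\sigma$-compact Hausdorff spaces, this extension determines the supremum of the mixed duality gaps over all closed rectangles.

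*Keywords:* Ky Fan's minimax inequality, supinf-concavity, inf-diagonal convexity, independent sequences.

*2020 Mathematics Subject Classification:* 49J35, 49K35, 91A05, 28C15

## 1. Pure values, mixed values

Given a nonempty set $T$, let $\Delta(T)$ be the set of finitely supported probabilities on $T$. A function $f:X\times Y\to\mathbb R$ extends bilinearly to $\Delta(X)\times\Delta(Y)$ and determines three values,

$$v(f):=\sup_{x\in X}\inf_{y\in Y}f(x,y),\quad \underline w(f):=\sup_{\sigma\in\Delta(X)}\inf_{y\in Y}f(\sigma,y),\quad \overline w(f):=\inf_{\tau\in\Delta(Y)}\sup_{x\in X}f(x,\tau).$$

They satisfy $v(f)\le\underline w(f)\le\overline w(f)$, and Sion's theorem [15] gives

$$X\text{ or }Y\text{ finite}\ \Rightarrow\ \underline w(f)=\overline w(f).\tag{1}$$

In the terminology of [14], $f$ is *supinf-concave* on its first variable when $v(f)=\underline w(f)$. For $X=Y$, it is *inf-diagonally convex* on its second variable when $\inf_{x}f(x,x)\le\overline w(f)$. The latter condition is clearly necessary for the *Ky Fan minimax inequality* [6],

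$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y).\tag{KFI}$$

Our starting point is the following result of M. Ruiz Galán, [14, Theorem 3.1]. Throughout, the spaces $X$ and $Y$ are nonempty, and no separation axiom is assumed unless stated.

**Theorem 1.1.** *Suppose that $X$ is compact, that $f:X\times X\to\mathbb R$ is upper semicontinuous on its first variable, and that*

(i) *for some finite $X_1\subset X$, the restriction $f_{|X\times X_0}$ is supinf-concave whenever $X_0\supset X_1$ is finite and nonempty;*

(ii) *$f$ is inf-diagonally convex.*

*Then* (KFI) *holds.*

Hypothesis (i) is strictly stronger than the supinf-concavity of $f$ itself, and it serves to make (1) available. To work with infinite sets $X_0$, one has to know when the two mixed values agree. Call $f$ *upper-lower semicontinuous* if it is upper semicontinuous on its first variable and lower semicontinuous on its second. One answer is due to J.-F. Mertens [10]; we quote it for bounded functions.

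**Theorem 1.2.** *If $X$ and $Y$ are compact and $f:X\times Y\to\mathbb R$ is bounded and upper-lower semicontinuous, then $\underline w(f)=\overline w(f)$.*

Two other answers are combinatorial. A bounded family of continuous functions on a compact Hausdorff space that contains no independent sequence, in Rosenthal's sense [13], obeys a uniform law of large numbers (see [16] and [7]), and the equality of the mixed values follows. Without any topology, R. Holzman [9], extending [8], proved that all restrictions of a $\{0,1\}$-valued function have equal mixed values if, and only if, none of them is the game of choosing the larger integer.

Let us also mention that M. Bachir [1, Theorem 3] obtains a two-function minimax inequality from plain supinf-concavity and infsup-convexity, for bounded equicontinuous families on pseudocompact spaces. Existence of equilibria is characterized by conditions of a different kind in [11] and [2].

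Below we introduce a number $\gamma(f)$, Definition 2.1, which measures three combinatorial obstructions but counts only those without cluster points. Under suitable boundedness and topological assumptions, Theorem 3.1 shows that it bounds $\overline w(f)-\underline w(f)$ for upper-lower semicontinuous $f$. For bounded functions on $T_1$ spaces, it is exactly the best bound valid on all closed rectangles. Theorem 1.2, the case without independent sequences and the countable case of Holzman's theorem are all instances of this statement. The main result, Theorem 3.2, then strictly extends Theorem 1.1, and Theorem 3.3 is a noncompact counterpart for bounded functions.

## 2. Three obstructions to minimax

Let $X$ and $Y$ be topological spaces and let $\Omega:=\{0,1\}^{\mathbb N}$. For $f:X\times Y\to\mathbb R$, define $f^*:Y\times X\to\mathbb R$ by $f^*(y,x):=1-f(x,y)$. We say that a sequence *escapes* if it has no cluster point.

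**Definition 2.1.** Let $a<b$. A sequence $(y_n)$ in $Y$ is *independent* for $f$, of *width* $b-a$, if there are a closed compact set $K\subset X$ and a continuous surjection $p=(p_n):K\to\Omega$ such that, for $x\in K$ and $n\ge1$,

$$p_n(x)=0\ \Rightarrow\ f(x,y_n)\le a,\qquad p_n(x)=1\ \Rightarrow\ f(x,y_n)\ge b.$$

Sequences $(x_n)$ in $X$ and $(y_n)$ in $Y$ form a *staircase* of width $b-a$ if

$$i<j\ \Rightarrow\ f(x_i,y_j)\le a,\qquad i\ge j\ \Rightarrow\ f(x_i,y_j)\ge b.$$

We write $\gamma(f)$ for the supremum, taken to be $0$ if there are none, of the widths of

(a) the escaping sequences in $Y$ that are independent for $f$,

(b) the escaping sequences in $X$ that are independent for $f^*$, and

(c) the staircases both of whose sequences escape.

If $X$ is compact, only (a) can occur. If $(x_n),(y_n)$ is a staircase for $f$, then its *transpose* $(y_{n+1}),(x_n)$ is a staircase for $f^*$ of the same width. Hence $\gamma(f^*)=\gamma(f)$. Subsequences of an independent sequence are independent, and along each of them the sections $f(\cdot,y_n)$ diverge at infinitely many points.

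We shall detect these obstructions through finitely additive measures. A *charge* on $T$ is a finitely additive function $\lambda:2^T\to[0,\infty)$, and $\|\lambda\|=\lambda(T)$. The probability charges form a weak\* compact subset of $\ell_\infty(T)^*$, and $\Delta(D)$ is dense among those carried by $D\subset T$. If $T$ is a topological space, we call $\lambda$

- *regular* if on the Borel sets it is countably additive and inner regular with respect to closed sets;
- *tight* if, in addition, those closed sets can be taken compact;
- *escaping* if it is carried by each term of a decreasing sequence of closed sets with empty intersection.

The first lemma combines classical arguments of Alexandroff and Yosida–Hewitt type. We prove it because we need it in arbitrary spaces.

**Lemma 2.2.** *For each probability charge $\lambda^0$ on a topological space $T$ there is a probability charge $\lambda=\lambda_r+\lambda_e$ such that $\lambda_r$ is regular, $\lambda_e$ is a norm limit of escaping charges, and*

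$$\int h\,d\lambda\ge\int h\,d\lambda^0\quad\text{for every bounded upper semicontinuous }h.\tag{2}$$

*If $T$ is compact, then $\lambda_e=0$.*

**Proof.** Write $\lambda\preceq\lambda'$ when $\lambda(C)\le\lambda'(C)$ for all closed $C$. By compactness and Zorn's lemma there is a maximal probability charge $\lambda\succeq\lambda^0$. Integration over the level sets of $h$ gives (2).

Fix an open set $U$ and put

$$\rho(A):=\inf\{\lambda((A\cap U)\setminus C):\ C\subset U\text{ closed}\}.$$

This is a directed infimum of charges, so it is a charge. It satisfies $\rho\le\lambda$ and vanishes on $T\setminus U$ and on the closed subsets of $U$. We claim that $\rho=0$.

Let $\mathcal C$ be a finite family of closed sets with $T\in\mathcal C$, and let $A$ be an atom of the algebra it generates, with $\rho(A)>0$. The intersection of the members of $\mathcal C$ that contain $A$ is closed and not $\rho$-null, so it has a point outside $U$. Move the mass $\rho(A)$ to that point. Doing so for all such atoms gives a charge of mass $\|\rho\|$, carried by $T\setminus U$, that dominates $\rho$ on $\mathcal C$. Let $\rho'$ be a cluster point of these charges as $\mathcal C$ increases. Then $\lambda-\rho+\rho'\succeq\lambda$, with an excess of $\|\rho\|$ on the closed set $T\setminus U$. Maximality proves the claim.

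It follows that every set $A$ in the algebra $\mathcal A$ generated by the open sets can be *squeezed*: there are a closed $C$ and an open $U$ with $C\subset A\subset U$ and $\lambda(U\setminus C)$ arbitrarily small.

For closed sets $C_n\downarrow\emptyset$, the charge $A\mapsto\lim_n\lambda(A\cap C_n)$ is escaping and at most $\lambda$. Termwise unions show that these charges are directed upwards. Their supremum $\lambda_e$ is therefore a charge and is their norm limit. It vanishes when $T$ is compact. Put $\lambda_r:=\lambda-\lambda_e$. For closed $C_n\downarrow\emptyset$ we have

$$\lambda_r(C_k)\le\lambda(C_k)-\lim_n\lambda(C_n)\longrightarrow0.$$

If $A_n\downarrow\emptyset$ in $\mathcal A$, choose closed $C_n\subset A_n$ with $\lambda(A_n\setminus C_n)<\varepsilon2^{-n}$. Then $\lambda_r(A_n)\le\lambda_r(C_1\cap\dots\cap C_n)+\varepsilon$, so $\lambda_r$ is countably additive on $\mathcal A$. The sets that can be squeezed for its Carathéodory extension form a $\sigma$-algebra, and thus include the Borel sets. By monotonicity the extension agrees with $\lambda_r$ on them, so $\lambda_r$ is regular. □

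For bounded $f$ and charges $\mu$ on $X$ and $\nu$ on $Y$, let $f(\mu,y)$ and $f(x,\nu)$ denote the partial integrals, and set

$$\Phi_f(\mu,\nu):=\int f(\mu,y)\,d\nu(y)-\int f(x,\nu)\,d\mu(x).$$

This expression is bilinear and norm continuous, and $\Phi_{f^*}(\nu,\mu)=\Phi_f(\mu,\nu)$. We estimate it in two situations. The first proof adapts the partition argument of van Handel [7, Proposition 2.4 and §3.2], which has its roots in [3].

**Lemma 2.3.** *Let $f:X\times Y\to[0,1]$ be upper semicontinuous on its first variable. If $\mu$ is tight and $\nu$ is escaping, then $\Phi_f(\mu,\nu)\le\gamma(f)\|\mu\|\|\nu\|$.*

**Proof.** We may assume that $\mu$ and $\nu$ are probabilities. Let $\nu$ be carried by each of the closed sets $C_n\downarrow\emptyset$. Put $c:=\gamma(f)$ and suppose that $\Phi_f(\mu,\nu)>c+3/m$ for some positive integer $m$.

Let $\pi$ be a finite Borel partition of $X$; its null cells will be ignored. For $P\in\pi$, let $l_P(y)$ and $u_P(y)$ be the essential infimum and supremum of $f(\cdot,y)$ on $P$. Let $W$ be the union of the open sets that meet $P$ in a null set. Every closed compact subset of $P\cap W$ is null, so $\mu(P\cap W)=0$ by tightness. The open set $\{f(\cdot,y)<l_P(y)\}$ lies in $W$. Thus $f(x,y)\ge l_P(y)$ for all $x\in P\setminus W$ and all $y\in Y$, and consequently

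$$\Phi_f(\mu,\nu)\le\int\sum_{P\in\pi}\mu(P)\big(u_P(y)-l_P(y)\big)\,d\nu(y).$$

For each $n$, the integrand therefore exceeds $c+3/m$ at some $y=y_{\pi,n}\in C_n$. The cells with $u_P(y)-l_P(y)>c+2/m$ have total measure greater than $1/m$. For each of them there are $a,b\in\{1/m,\dots,(m-1)/m\}$ with

$$l_P(y)<a<b<u_P(y),\qquad b-a>c.$$

Hence a single pair $(a,b)$ serves for a union $A_{\pi,n}$ of cells with $\mu(A_{\pi,n})\ge m^{-3}$.

Direct the indices $(\pi,n)$ by refinement and by the order of $\mathbb N$, and take an ultrafilter containing all tails. The pair $(a,b)$ is constant on a member of the ultrafilter, and we fix that value. On Borel sets, the limit $\rho(B):=\lim\mu(B\cap A_{\pi,n})$ is additive, nonzero and at most $\mu$. It is thus a measure, and the set $E:=\{d\rho/d\mu>0\}$ has positive $\mu$-measure.

Let $B_1,\dots,B_k\subset E$ be Borel sets of positive measure and let $n_0\ge1$. Since each $\rho(B_i)$ is positive, there is an index $(\pi,n)$ with $n\ge n_0$ and with the fixed pair $(a,b)$ such that every $B_i$ is a union of cells and $\mu(B_i\cap A_{\pi,n})>0$. So $y=y_{\pi,n}\in C_{n_0}$ satisfies

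$$\mu(B_i\cap\{f(\cdot,y)<a\})>0,\qquad\mu(B_i\cap\{f(\cdot,y)>b\})>0\qquad(i=1,\dots,k).\tag{3}$$

By (3) and tightness, we can recursively choose points $y_n\in C_n$ and closed compact sets $K_s\subset E$ of positive measure, indexed by finite binary words, so that for $|s|=n-1$

$$K_{s0}\subset K_s\cap\{f(\cdot,y_n)<a\},\qquad K_{s1}\subset K_s\cap\{f(\cdot,y_n)>b\}.$$

Put $K:=\bigcap_n\bigcup_{|s|=n}K_s$ and let $p$ send each point of $K$ to its branch. This map is continuous because each level consists of finitely many disjoint closed sets, and it is onto $\Omega$ by compactness. Hence $(y_n)$ is independent of width $b-a>c$. It escapes because $y_n\in C_n$, which contradicts the definition of $c$. □

The second estimate is a one-sided, localized form of the fact that approximate interchange of limits passes to convex hulls, see [5] and [4].

**Lemma 2.4.** *Let $f:X\times Y\to[0,1]$. If $\mu$ and $\nu$ are escaping, then $\Phi_f(\mu,\nu)\le\gamma(f)\|\mu\|\|\nu\|$.*

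**Proof.** Let $\mu$ and $\nu$ be probabilities carried by the closed sets $D_n\downarrow\emptyset$ and $C_n\downarrow\emptyset$, respectively, and put $c:=\gamma(f)$. If the conclusion fails, there are $a,b$ with

$$\int f(x,\nu)\,d\mu<a<b<\int f(\mu,y)\,d\nu,\qquad b-a>c.$$

By a *mixed staircase* we mean a staircase $(\sigma_n),(\tau_n)$ for the bilinear extension of $f$, with $\sigma_n\in\Delta(D_n)$ and $\tau_n\in\Delta(C_n)$. Passing to the same subsequence in both components preserves this property.

To construct one, choose $\tau_1,\sigma_1,\tau_2,\sigma_2,\dots$ in turn. Take $\tau_n\in\Delta(C_n)$ so close to $\nu$ that

$$\int f(\mu,y)\,d\tau_n>b\quad\text{and}\quad f(\sigma_i,\tau_n)<a\ \ (i<n),$$

and then $\sigma_n\in\Delta(D_n)$ so close to $\mu$ that

$$\int f(x,\nu)\,d\sigma_n<a\quad\text{and}\quad f(\sigma_n,\tau_j)>b\ \ (j\le n).$$

Each choice is possible by the earlier ones, since finite sums commute with integrals.

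We now show that, given any mixed staircase with levels $a,b$ and width greater than $c$, there is another of width greater than $c$ whose first sequence consists of points and whose second is a subsequence of $(\tau_n)$. Fix $\eta>0$ with $b-a>c+2\eta$. We may assume that $g(x):=\lim_jf(x,\tau_j)$ exists on the countable union $S$ of the supports of the $\sigma_i$. Then $\int g\,d\sigma_i\le a$ for all $i$. Put

$$E_j:=\{x\in S:\ f(x,\tau_j)-g(x)>c+\eta\}.$$

For $i\ge j$ we have

$$c+2\eta<\int\big(f(\cdot,\tau_j)-g\big)\,d\sigma_i\le c+\eta+\sigma_i(E_j).$$

A cluster point $\lambda$ of $(\sigma_i)$ therefore satisfies $\lambda(E_j)\ge\eta$ and $\lambda(D_j)=1$ for all $j$.

Next comes a standard intersection argument. Regard $\lambda$ as a Radon measure on the Čech–Stone compactification of the discrete set $X$. The points that lie in infinitely many of the clopen sets $\overline{E_j}$ form a set of measure at least $\eta$, so one of them belongs to the support. This yields $j_1<j_2<\cdots$ with $\lambda(E_{j_1}\cap\dots\cap E_{j_k})>0$ for all $k$. Pick $x_k\in D_k\cap E_{j_1}\cap\dots\cap E_{j_k}$ and put $\tau'_k:=\tau_{j_k}$.

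After passing to a subsequence, all $g(x_k)$ lie in one interval $[a'-\eta/2,a')$. Then

$$f(x_k,\tau'_l)>a'+c+\eta/2\quad(l\le k),\qquad\lim_lf(x_k,\tau'_l)<a'.$$

A further subsequence is the required mixed staircase.

Finally, apply the same step to its transpose, which is a mixed staircase for $f^*$. We obtain a staircase of points, of width greater than $c=\gamma(f^*)$, both of whose sequences escape. This is a contradiction. □

## 3. The minimax gap and the Ky Fan inequality

Call a space *moderate* if its finite powers are Lindelöf and every finite Borel measure on it is carried by a countable union of closed compact sets. Compact spaces, $\sigma$-compact Hausdorff spaces and Polish spaces are moderate, and so are closed subspaces of moderate spaces. The pair $(X,Y)$ is *admissible* if either

- $X$ is compact and $Y$ is arbitrary, or
- $X$ is moderate and every countable subset of $Y$ has moderate closure.

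The last requirement on $Y$ holds, for instance, when $Y$ is moderate or completely metrizable, and in particular when it is discrete.

**Theorem 3.1.** *Let $(X,Y)$ be admissible and let $f:X\times Y\to\mathbb R$ be upper-lower semicontinuous.*

(a) *If $f$ is bounded, then*
$$\overline w(f)\le\underline w(f)+\gamma(f).$$
*When $X$ is compact, it suffices that $f$ be bounded above and that each $f(x,\cdot)$ be bounded below.*

(b) *If $f$ is bounded and $X$ and $Y$ are $T_1$ spaces, then*
$$\gamma(f)=\sup\big\{\overline w(f_{|A\times B})-\underline w(f_{|A\times B}):\ A\subset X,\ B\subset Y\text{ nonempty and closed}\big\}.$$

The countable reduction and the measurable majorant in the first two steps follow the ideas behind Theorem 1.2. The additional ingredient is the splitting of both optimal charges, with the escaping parts controlled by Lemmas 2.3 and 2.4.

**Proof.** Write $\underline w,\overline w,\gamma$ for the quantities attached to $f$. In Steps 1–3, $f$ is bounded and we normalize it so that $0\le f\le1$.

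*Step 1: optimal charges.* Apply (1) to $X\times F$ for all finite $F\subset Y$. By weak\* compactness there is a probability charge $\mu$ on $X$ with

$$f(\mu,y)\ge\overline w\qquad(y\in Y).\tag{4}$$

By (2), we may assume that $\mu=\mu_r+\mu_e$ as in Lemma 2.2. Since $X$ is moderate, $\mu_r$ is tight.

Let $\Delta_n$ be the unit simplex of $\mathbb R^n$. For fixed $n,k\ge1$, the open sets

$$\Big\{(\mathbf x,\mathbf s)\in X^n\times\Delta_n:\ \sum_{i=1}^ns_if(x_i,y)<\underline w+\frac1k\Big\},\qquad y\in Y,$$

cover a Lindelöf space. Hence there is a countable set $Y_0=\{y_1,y_2,\dots\}$ with $\underline w(f_{|X\times Y_0})=\underline w$. Applying (1) to $S\times Y_0$ for finite $S\subset X$, we find a probability charge $\nu^0$, carried by $Y_0$, with $f(x,\nu^0)\le\underline w$ for all $x$. Let $\nu=\nu_r+\nu_e$ be obtained from $\nu^0$ by Lemma 2.2. By (2),

$$f(x,\nu)\le\underline w\qquad(x\in X),\tag{5}$$

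and $\nu$ is carried by $\overline{Y_0}$. In particular, $\nu_r$ is tight if $X$ is not compact.

*Step 2: a measurable majorant.* Fix $\varepsilon>0$. Lusin's theorem, which needs only inner regularity, gives a closed compact set $K$ with $\mu_r(X\setminus K)<\varepsilon$ on which every $f(\cdot,y_k)$ is continuous. Put $\mu_K:=\mu_r(\cdot\cap K)$, a tight charge. If $K$ is empty, all terms involving it below vanish. Consider the continuous pseudometric

$$d(x,x'):=\sum_k2^{-k}|f(x,y_k)-f(x',y_k)|$$

on $K$, and define on $K\times Y$

$$\tilde f(x,y):=\max\{f(x',y):\ x'\in K,\ d(x,x')=0\}.$$

Then $\tilde f\ge f$, with equality on $K\times Y_0$, and each $\tilde f(x,\cdot)$ is lower semicontinuous. So (2) gives

$$\tilde f(x,\nu)\le\tilde f(x,\nu^0)=f(x,\nu^0)\le\underline w\qquad(x\in K).\tag{6}$$

We claim that $\tilde f$ is measurable for the product of the Borel $\sigma$-algebras. The function

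$$f_n(x,y):=\max_{x'\in K}\big(f(x',y)-n\,d(x,x')\big)$$

is $n$-Lipschitz for $d$ in $x$ and lower semicontinuous in $y$. As $K$ has finite Borel partitions of arbitrarily small $d$-diameter, $f_n$ is a uniform limit of product measurable functions.

Clearly $f_n\ge\tilde f$. If $t>\tilde f(x,y)$, the closed sets $\{x'\in K: f(x',y)\ge t,\ d(x,x')\le1/j\}$ decrease to $\emptyset$. One of them, say the $j$-th, is thus empty, and $f_n(x,y)\le t$ for $n\ge j$. Therefore $f_n\to\tilde f$, which proves the claim.

*Step 3: interchanging the integrals.* By norm continuity, Lemmas 2.3 and 2.4 apply to $\mu_e$ and $\nu_e$. Using Fubini's theorem for $\tilde f$ and the pair $(\mu_K,\nu_r)$, Lemma 2.3 for $(\mu_K,\nu_e)$, and then (6), we get

$$\int f(\mu_K,y)\,d\nu\le\int_K\tilde f(x,\nu_r)\,d\mu_K+\int_Kf(x,\nu_e)\,d\mu_K+\gamma\|\mu_K\|\le(\underline w+\gamma)\|\mu_K\|.$$

If $X$ is compact, then $\mu_e=0$. Otherwise we apply Lemma 2.3 to $f^*$ and $(\nu_r,\mu_e)$, and Lemma 2.4 to $(\mu_e,\nu_e)$. In either case, (5) yields

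$$\int f(\mu_e,y)\,d\nu\le\int f(x,\nu)\,d\mu_e+\gamma\|\mu_e\|\le(\underline w+\gamma)\|\mu_e\|.$$

The rest of $\mu$ has mass less than $\varepsilon$. Adding and using (4), we obtain $\overline w\le\underline w+\gamma+\varepsilon$. This proves (a) for bounded $f$.

*Step 4: the unbounded case.* Let $X$ be compact and assume, after a translation, that $f\le0$. Then $\overline w$ is finite. The argument for (4), applied simultaneously to all the truncations $f^N:=\max\{f,-N\}$, gives a regular probability charge $\mu$ with $f^N(\mu,y)\ge\overline w$ for all $y$ and $N$.

The closed sets $A_N:=\{x:\inf_yf(x,y)\ge-N\}$ increase to $X$, so $\mu(A_N)\to1$. Moreover,

$$\int_{A_N}f(x,y)\,d\mu(x)\ge f^N(\mu,y)\ge\overline w\qquad(y\in Y).$$

Restricting $f$ to $A_N\times Y$ makes it bounded and increases neither $\underline w$ nor $\gamma$. For large $N$ we thus have

$$\frac{\overline w}{\mu(A_N)}\le\overline w(f_{|A_N\times Y})\le\underline w+\gamma,$$

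and (a) follows on letting $N\to\infty$.

*Step 5: proof of* (b). Nonempty closed sets $A$ and $B$ form an admissible pair, and $\gamma(f_{|A\times B})\le\gamma$. By (a), the supremum is at most $\gamma$.

For the converse, note that the range of an escaping sequence in a $T_1$ space is closed. Given a staircase of type (c) with levels $a<b$, the ranges $A$ and $B$ of its two sequences satisfy $\underline w(f_{|A\times B})\le a$ and $\overline w(f_{|A\times B})\ge b$.

Now let $(y_n)$ be escaping and independent, with $a,b,K,p$ as in Definition 2.1, and let $B$ be its range. Given $0<\varepsilon<1$, enumerate as $(H_n)$ the clopen subsets of $\Omega$ of Haar measure at least $1-\varepsilon$. The map $\phi(\omega):=(\mathbf 1_{H_n}(\omega))_n$ is continuous, so $A:=p^{-1}(\phi(\Omega))$ is nonempty and closed.

Every finite subset of $\Omega$ is disjoint from some $H_n$, whence $\underline w(f_{|A\times B})\le a$. On the other hand, if $\tau=\sum t_n\delta_{y_n}\in\Delta(B)$, integration over $\Omega$ gives an $\omega$ with $\sum t_n\mathbf 1_{H_n}(\omega)\ge1-\varepsilon$. Any $x\in p^{-1}(\phi(\omega))$ then satisfies

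$$f(x,\tau)\ge b-\varepsilon(b-\inf f).$$

Since $\varepsilon$ is arbitrary, the supremum is at least $b-a$. Obstructions of type (b) are handled by passing to $f^*$, which has the same gaps. □

We return to the case $X=Y$. Call $y$ a *lower cluster point* of $(y_n)$ if, for each finite $S\subset X$ and each $\varepsilon>0$, infinitely many $n$ satisfy

$$f(x,y_n)>f(x,y)-\varepsilon\qquad\text{for all }x\in S.$$

This notion depends only on $f$, so the next result assumes no continuity on the second variable.

**Theorem 3.2.** *Suppose that $X$ is compact, that $f:X\times X\to\mathbb R$ is upper semicontinuous on its first variable, and that $c\ge0$. Assume that*

(i) *every finite subset of $X$ lies in a nonempty set $X_0\subset X$ such that*

- *$f_{|X\times X_0}$ is supinf-concave on its first variable,*
- *$f_{|X\times X_0}$ is bounded above, and $\inf_{y\in X_0}f(x,y)>-\infty$ for each $x\in X$,*
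- *every independent sequence in $X_0$ of width greater than $c$ has a lower cluster point in $X_0$;*

(ii) *$f$ is inf-diagonally convex on its second variable.*

*Then*

$$\inf_{x\in X}f(x,x)\le\max_{x\in X}\inf_{y\in X}f(x,y)+c.$$

*In particular,* (KFI) *holds when $c=0$.*

**Proof.** We may assume that $\alpha:=\inf_xf(x,x)$ is finite. Let $F\subset X$ be finite and take $X_0\supset F$ as in (i). Give $X_0$ the topology generated by the sets $\{y\in X_0:f(x,y)>t\}$, for $x\in X$ and $t\in\mathbb R$. Then $g:=f_{|X\times X_0}$ is upper-lower semicontinuous, and the cluster points of a sequence in $X_0$ are its lower cluster points in $X_0$. Since $X$ is compact, $\gamma(g)\le c$. By (ii), Theorem 3.1(a) and supinf-concavity,

$$\alpha\le\overline w(f)\le\overline w(g)\le\underline w(g)+c=\max_{x\in X}\inf_{y\in X_0}f(x,y)+c.$$

The maximum exists because an infimum of upper semicontinuous functions is upper semicontinuous. Thus the closed sets $\{x:f(x,y)\ge\alpha-c\}$, $y\in X$, have the finite intersection property, and so have a common point. □

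Theorem 1.1 is the case in which $c=0$ and the sets $X_0$ are finite. Indeed, the boundedness requirements then hold automatically, and a finite set contains no independent sequence.

If supinf-concavity is assumed for $f$ itself, compactness can be relaxed as well.

**Theorem 3.3.** *Let $X$ be moderate and let $f:X\times X\to\mathbb R$ be bounded, upper semicontinuous and supinf-concave on its first variable, and inf-diagonally convex on its second. Give the second factor any topology for which $f$ is lower semicontinuous on its second variable and countable sets have moderate closure; the discrete topology always qualifies. Then, with $\gamma(f)$ computed for these topologies,*

$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y)+\gamma(f).$$

**Proof.** By Theorem 3.1(a), $\inf_xf(x,x)\le\overline w(f)\le\underline w(f)+\gamma(f)=v(f)+\gamma(f)$. □

On a compact space, the condition on independent sequences can be checked locally.

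**Corollary 3.4.** *Let $X$ be compact and let $f:X\times X\to\mathbb R$ be bounded, and upper semicontinuous and supinf-concave on its first variable. Suppose that, for each $y\in X$, either all the functions $f(x,\cdot)$ are lower semicontinuous at $y$, or some neighbourhood of $y$ contains no independent sequence. Then* (KFI) *holds if, and only if, $f$ is inf-diagonally convex.*

**Proof.** An independent sequence has a cluster point $y$ in $X$. Every neighbourhood of $y$ contains an independent subsequence, so the first alternative holds at $y$. Hence $y$ is a lower cluster point, and Theorem 3.2 applies with $X_0=X$ and $c=0$. Necessity was noted in Section 1. □

The second alternative holds whenever every sequence of sections $f(\cdot,y_n)$, with the $y_n$ in a fixed neighbourhood of $y$, has a pointwise convergent subsequence. This covers equicontinuous sections and, by Helly's theorem, sections of uniformly bounded variation on an interval.

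We close with three examples. The first shows that Theorem 3.2 is strictly stronger than Theorem 1.1, and that it applies where neither Theorem 1.2 nor the absence of independent sequences can be invoked.

**Example 3.5.** (The hypotheses of Theorem 3.2 with $c=0$ $\not\Rightarrow$ those of Theorem 1.1.) Let $X:=\Omega$, with constant sequences $\mathbf 0,\mathbf 1$ and unit vectors $e_n$. Put $\theta(x):=\sum_n5^{-n}x(n)\in[0,1/4]$ and

$$f(x,y):=k(x,y)+\theta(y)-\theta(x),\qquad k(x,y):=\begin{cases}x(n),&\text{if }y=e_n,\\1,&\text{if }y\text{ is not a unit vector and }x=\mathbf 1-y,\\0,&\text{otherwise.}\end{cases}$$

This function is bounded and upper semicontinuous on its first variable. We have $\inf_xf(x,x)=0$ and $f(\mathbf 0,\cdot)\ge0$, so $f$ is inf-diagonally convex. For $z_n:=e_n+e_{n+1}$, the sections $f(\cdot,z_n)$ converge pointwise to $-\theta$. Hence $\underline w(f)=v(f)=0$.

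If a sequence has infinitely many terms that are not unit vectors, its sections have a pointwise convergent subsequence. An independent sequence therefore consists eventually of unit vectors. As $f(\cdot,\mathbf 0)\le f(\cdot,e_n)$ for all $n$, it has $\mathbf 0$ as a lower cluster point. So Theorem 3.2 applies with $X_0=X$ and $c=0$.

Now let $X_0$ be finite and contain $\mathbf 0$ and $z_1$. Then $v(f_{|X\times X_0})\le0$, because $f(x,\mathbf 0)\le0$ for $x\ne\mathbf 1$ and $f(\mathbf 1,z_1)<0$. However, for $\sigma:=(1-s)\delta_{\mathbf 0}+s\delta_{\mathbf 1}$ with $s>0$ small,

$$f(\sigma,\mathbf 0)=\frac{3s}4>0,\qquad f(\sigma,y)\ge\theta(y)-\frac s4>0\quad(y\in X_0\setminus\{\mathbf 0\}).$$

Thus hypothesis (i) of Theorem 1.1 fails for every $X_1$.

Finally, $(e_n)$ is independent, with levels $1/4$ and $3/4$. The sequence $(z_n)$ has no lower cluster point, since no section of $f$ lies below $-\theta$. Therefore no compact topology on the second factor makes $f$ lower semicontinuous on that variable. □

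**Example 3.6.** (The error $c$ is optimal.) Let $X$ be compact and admit a continuous surjection $r:X\to[0,1]$. Fix $0<\varepsilon<1$. Enumerate as $(F_n)$ the finite unions of closed rational intervals in $[0,1]$ of measure at least $1-\varepsilon$, and choose distinct points $y_n\in r^{-1}(F_n)$. Put $f(x,y_n):=\mathbf 1_{F_n}(r(x))$, and $f(x,y):=1-\varepsilon$ for all other $y$.

Every finite subset of $[0,1]$ misses some $F_n$, so $v(f)=\underline w(f)=0$. Integration over $[0,1]$ gives $\overline w(f)\ge1-\varepsilon=\inf_xf(x,x)$. No width exceeds $1$, so Theorem 3.2 applies with $c=1$, while (KFI) fails by $1-\varepsilon$. By scaling, the error cannot be reduced for any $c>0$. □

A compact Hausdorff space is scattered exactly when it admits no continuous map onto $[0,1]$, see [12]. By Tietze's theorem, no function on such a space has an independent sequence. Corollary 3.4 and Example 3.6 thus give a characterization: *a compact Hausdorff space $X$ is scattered if, and only if,* (KFI) *holds for every bounded function on $X\times X$ that is upper semicontinuous and supinf-concave on its first variable and inf-diagonally convex on its second.*

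**Example 3.7.** (Neither boundedness assumption in Theorem 3.2 can be dropped.) On the one-point compactification $X=\mathbb N\cup\{\infty\}$, let $f(\cdot,n):=2^n\mathbf 1_{\{n\}}$ and $f(\cdot,\infty):=1$. Then $f\ge0$ and $v(f)=\underline w(f)=0$. The weights $2^{-n}$ show that $\overline w(f)\ge1=\inf_xf(x,x)$. There is no independent sequence, as $X$ is countable, and yet (KFI) fails.

On $X=[0,1]$, enumerate as $(h_n)$ the functions $1-2^k\mathbf 1_U$, where

$$U=\{x\in X:\ |x-j2^{-k-2}|<2^{-k-2}\},\qquad k\ge1,\quad0\le j\le2^{k+2}.$$

Choose distinct $y_n$ with $h_n(y_n)=1$. Put $f(\cdot,y_n):=h_n$, and $f(\cdot,y):=1/2$ for all other $y$. Then $f\le1$, and $v(f)=\underline w(f)=-\infty$ because for each $k$ the sets $U$ cover $X$. Integration gives $\overline w(f)\ge1/2=\inf_xf(x,x)$. Every sequence of sections has a subsequence that converges off at most one point, so there is no independent sequence. Again (KFI) fails. □

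Like Theorem 1.1, our results are not extensions of Fan's quasi-convex inequality [6]. The function in [14, Example 3.4] satisfies Fan's hypotheses, but it is not supinf-concave over any set of second arguments containing $0$ and $1$.
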